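# The independence needed for weak convergence of weighted multivariate uniform empirical processes

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

CHIBISOV [4] and O'REILLY [10] found the weights under which the one-dimensional uniform empirical process converges weakly. EINMAHL, RUYMGAART and WELLNER [7] solved the same problem on the $d$-dimensional cube, for quadrants and for rectangles; see also EINMAHL [6] and ALEXANDER [1]. The other extension named in [7] is to dependent observations. Sufficient conditions under mixing and related assumptions are given by SHAO and YU [14], by WU [17] and, for multivariate data, in [8].

In this paper we determine how far independence can be weakened to $k$-wise independence in each characterization of [7], given that the unweighted process converges. The answers are 4, 6, order $\log\log n$ and order $\log n$, depending on the theorem and the dimension. For quadrants we also find all admissible weights at every level of independence, and for rectangles at every bounded level.

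The closest work on $k$-wise independence concerns single sums and unweighted suprema. Moment bounds for tails are due to SCHMIDT, SIEGEL and SRINIVASAN [13], and their sharpness to BUN and STEINKE [3] and DERKSEN, IVANOV, LEE and VIOLA [5]. Tightness from fourth moments goes back, in several dimensions, to BICKEL and WICHURA [2]. SUZUKI [15] bounds the star discrepancy of $k$-wise independent points, and NARAYANAN [9] shows that 3-wise independent random walks can exceed the usual range by a logarithm. We borrow the harmonic drift of [9], and the device of PĂTRAŞCU and THORUP [11] of controlling how the points of a cell split between its halves. We know of no earlier characterization of weights in this setting.

For each $n$ let $X_1,\dots,X_n$, the $n$th row of an array, be uniform on $(0,1]^d$. Let $\mathscr R$ be the class of half-open rectangles in the cube and $\mathscr R_0$ the class of quadrants $(0,t]$. Write $|A|$ for Lebesgue measure, $|t|=t_1\cdots t_d$, and
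$$U_n\{A\}=n^{-1/2}\big(\#\{i:X_i\in A\}-n|A|\big),\qquad U_n(t)=U_n\{(0,t]\}.$$
Let $U$ be the tied-down Brownian sheet. Given integers $k_n\ge2$, put $k=(k_n)$ and $r_n=\lfloor k_n/2\rfloor$. We denote by $\mathscr A(k)$ the class of arrays in which any $\min(k_n,n)$ members of the $n$th row are independent, and which are defined jointly with $U$ so that
$$\sup_t|U_n(t)-U(t)|\to_p0.\tag{1.1}$$
An array with such rows has a version in $\mathscr A(k)$ as soon as $U_n\to_dU$ ([16], Section 1.10). We shall see that this is automatic if $k_n\to\infty$. For bounded $k_n$ it has to be assumed, since even the central limit theorem may fail (PRUSS [12]).

Weights belong to the class $\mathscr Q^*$ of continuous non-decreasing $q$ on $[0,1]$ that vanish exactly at 0. We always write $h(\sigma)=q^2(\sigma)/\sigma$. As in [7], let
$$\mathscr Q_0=\Big\{q:\int_0^1e^{-\lambda h(\sigma)}\frac{d\sigma}\sigma<\infty\ \text{for all }\lambda>0\Big\},\qquad 
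\mathscr Q_j=\Big\{q:\lim_{\sigma\downarrow0}\frac{h(\sigma)}{(\log1/\sigma)^j}=\infty\Big\},\quad j\ge1.$$
Monotonicity of $q$ gives
$$h(\sigma')\le2h(\sigma)\quad\text{for }\sigma/2\le\sigma'\le\sigma.\tag{1.2}$$
In particular $h(0+)=\infty$ for $q\in\mathscr Q_0$. Fix $\gamma>0$, let $\mathscr C$ be either $\mathscr R_0$ or $\mathscr R$, and put
$$\Delta_n^{\rm quad}=\sup_{|t|>0}\frac{|U_n(t)-U(t)|}{q(|t|)},\qquad
\Delta_n^{\rm large}=\sup_{R\in\mathscr C,\ |R|<1}\frac{|U_n\{R\}-U\{R\}|}{q(1-|R|)},$$
$$\Delta_n^{\rm rect}=\sup_{R\in\mathscr R,\ |R|\ge\gamma\log n/n}\frac{|U_n\{R\}-U\{R\}|}{q(|R|)}.$$
For independent observations in a Skorokhod construction, [7] shows that these tend to 0 in probability if and only if $q$ lies in $\mathscr Q_{d-1}$, $\mathscr Q_0$ and $\mathscr Q_1$ respectively. Corollaries 2.1, 2.2 and 3.1 show that convergence persists for all these weights and all arrays in $\mathscr A(k)$ exactly under the following conditions.

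| Distance | Weights | Necessary and sufficient condition |
|---|---|---|
| $\Delta_n^{\rm quad}$, $d\ge3$ | $\mathscr Q_{d-1}$ | $\liminf k_n\ge4$ |
| $\Delta_n^{\rm quad}$, $d=2$ | $\mathscr Q_1$ | $\liminf k_n\ge6$ |
| $\Delta_n^{\rm quad}$, $d=1$; $\Delta_n^{\rm large}$, any $d$ | $\mathscr Q_0$ | $\liminf k_n/\log\log n>0$ |
| $\Delta_n^{\rm rect}$, any $d$ | $\mathscr Q_1$ | $\liminf k_n/\log n>0$ |

Individual weights are governed by the Chibisov–O'Reilly integral with the exponential replaced by its Taylor polynomial $\exp_r(y)=\sum_{j=0}^ry^j/j!$. We say that the test $T(a,b)$ holds if
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\int_{1/n}^\delta\frac{(\log1/\sigma)^a}{\sigma^b\exp_{r_n}(\lambda h(\sigma))}\,d\sigma=0\quad\text{for all }\lambda>0.\tag{1.3}$$
Since $\exp_r\le\exp$, the test $T(0,1)$ implies $q\in\mathscr Q_0$, and by (1.2) the test $T(d-1,2)$ implies $q\in\mathscr Q_1$. We shall use the elementary bounds
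$$\exp_r(y)\ge\tfrac12e^y\ \ (2y\le r+1),\qquad (y/r)^r\le\exp_r(y)\le(ey/r)^r\ \ (y\ge r).\tag{1.4}$$
The first is Markov's inequality for a Poisson variable.

For each of the three distances $\Delta_n$, let $\omega_n(\delta)$ be the corresponding supremum of $|U_n|/q$, restricted to the sets for which the argument of $q$ is at most $\delta$. Define $\omega(\delta)$ likewise for $U$, without the cut-off. Consider the condition
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P(\omega_n(\delta)>\varepsilon)=0\quad\text{for all }\varepsilon>0,\tag{1.5}$$
which depends only on the laws of the rows. By (1.1), $P(\omega(\delta)>\varepsilon)\le\liminf_n P(\omega_n(\delta)>\varepsilon)$. Also
$$\omega_n(\delta)-\omega(\delta)\le\Delta_n\le\omega_n(\delta)+\omega(\delta)+2^d\sup_t|U_n(t)-U(t)|/q(\delta).$$
Hence (1.5) implies $\Delta_n\to_p0$, and the converse holds whenever $\omega(\delta)\to_p0$. The latter is true for $\Delta_n^{\rm quad}$ if $q\in\mathscr Q_{d-1}$, and for $\Delta_n^{\rm rect}$ if $q\in\mathscr Q_1$ ([10]; [7], (2.27) and (3.26)).

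All our upper bounds rest on the following substitute for the exponential inequality of [7]. Put $M(R)=\sup\{|U_n\{S\}|:S\in\mathscr R,\ S\subset R\}$. The letters $c,C$ denote positive constants that depend only on $d$.

**Theorem 1.1** (basic inequality). *There is $c_0=c_0(d)\in(0,1/2]$ with the following property. Let the row be $2r$-wise independent, $R\in\mathscr R$, $m=n|R|>0$ and $y>1$. Then*
$$EM(R)^2\le C|R|(\log2m)^{2d}\qquad\text{if }r\ge1,\ m\ge1;\tag{1.6}$$
$$P(M(R)^2\ge y|R|)\le2/\exp_\rho(c_0y)\qquad\text{if }m\ge1,\ \rho\in\mathbf N,\ 2\le\rho\le\min(r,\max(2,m));\tag{1.7}$$
$$P(M(R)^2\ge y|R|)\le\min\big(m,15/(my^2)\big)\qquad\text{if }r\ge2,\ m<1.\tag{1.8}$$

*Proof.* Put $D(S)=n^{1/2}U_n\{S\}$ and let $p\le2r$ be even. The $p$th moment of $D(S)$ is that of a centred binomial variable. Thus, with $\mu=n|S|$,
$$\|D(S)\|_p\le C\big(\sqrt{p\mu}+p\min(1,\mu)^{1/p}\big).\tag{1.9}$$
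This follows from Bernstein's inequality if $\mu\ge1$, and from the factorial moments if $\mu<1$.

Let $m\ge1$ and $J=\lceil\log_2m\rceil$, and divide each side of $R$ into $2^J$ equal parts. Bracketing by grid rectangles gives $n^{1/2}M(R)\le D^*+2d$, where $D^*$ is the maximum of $|D|$ over grid rectangles. A grid interval is a disjoint union of dyadic intervals, at most two of each length. We sum over the shapes $s\in\{0,\dots,J\}^d$. There are $2^{i(s)}$ dyadic rectangles of shape $s$, where $i(s)=\sum_js_j$, so (1.9) gives
$$\|D^*\|_p\le C\sqrt{pm}\sum_s2^{-i(s)(1/2-1/p)}+Cp\,m^{1/p}(J+1)^d.$$
For $p=2$ this proves (1.6). For $4\le p\le4(J+1)$ the right side is at most $C\sqrt{pm}$. For $4(J+1)<p\le4m$ the same bound on $\|D^*\|_p$ follows directly from (1.9), since there are at most $2^{2d(J+1)}$ grid rectangles.

Hence $E(M(R)^2/|R|)^j\le(Cj)^j$ for $2\le j\le\rho$, and by Jensen's inequality also for $j=1$. For small $c_0$ we obtain $E\exp_\rho(c_0M(R)^2/|R|)\le2$, which yields (1.7).

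If $m<1$, the event in (1.8) forces the number $N$ of observations in $R$ to be at least $\sqrt{ym}$. Now use $EN=m$ and $EN^4\le15m$. ∎

Apply (1.7) with $\rho=2$ to $O(1/\delta)$ coordinate slabs of width $2\delta$. It follows that, under 4-wise independence and for large $n$, the oscillation of $U_n$ over distances $\delta$ exceeds $\varepsilon$ with probability at most $C\delta/\varepsilon^4$. So $U_n\to_dU$ whenever the finite-dimensional laws converge. If $k_n\to\infty$ they do, by the method of moments.

## 2. Weights and independence for quadrants

We begin with the constructions used for the lower bounds. Let $B_j^+,B_j^-$, $1\le j\le L$, be disjoint rectangles with union $W$, where $B_j^-$ is a translate of $B_j^+$. Take an independent uniform row $Y_1,\dots,Y_n$. A point $Y_i\in B_j^\pm$ is described by $j$, by its sign, and by its relative position in the rectangle. Let $\mathscr G$ be generated by everything except these signs, and let $N_j$ be the number of points in $B_j^+\cup B_j^-$.

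Given $\mathscr G$, the signs are independent and symmetric. If we replace them by signs that are symmetric and $l$-wise independent given $\mathscr G$, we obtain an $l$-wise independent uniform row. We call it a *resampling on $W$*.

**Lemma 2.1.** *We have $U_n\to_dU$ in each of the following cases.*

(i) *The $n$th row is a 4-wise independent resampling on $W_n$, and $|W_n|\to0$.*

(ii) *The array is obtained from a one-dimensional array, whose empirical process converges weakly to the Brownian bridge, by appending $d-1$ independent uniform coordinates.*

*Proof.* (i) The difference between $U_n(t)$ and the corresponding value for the $Y_i$ has $L^2$ norm at most $2|W_n|^{1/2}$. So the finite-dimensional laws converge, and the remark after Theorem 1.1 applies.

(ii) Order the points by their first coordinates, whose empirical d.f. and empirical process we call $F_n$ and $V_n$. Then
$$U_n(t_1,t')=|t'|V_n(t_1)+K_n(F_n(t_1),t'),$$
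where $K_n$ is the sequential empirical process of the appended coordinates. It is independent of $V_n$ and converges weakly to a continuous limit [2]. Since $F_n$ tends uniformly to the identity in probability, $U_n$ has the same limit as for independent observations. ∎

The next lemma is in substance known; compare [3] and Theorem 4 of [5]. We include a proof because we need it uniformly in $r$.

**Lemma 2.2.** *There is an absolute constant $C_0\ge1$ such that, for $r,m\in\mathbf N$ and $1\le x\le\sqrt m/12$, there are $m$ symmetric $(2r+1)$-wise independent signs whose sum $S$ satisfies*
$$P(|S|\ge x\sqrt m)\ge1/\exp_r(C_0x^2).$$

*Proof.* Let $P_m$ be the law of the sum of $m$ independent signs. The standard entropy bound on binomial coefficients gives $P_m\{z\}\ge(2m)^{-1/2}e^{-z^2/m}$ on its support.

If $x^2\le r$, take independent signs. Summing over $x\sqrt m\le z\le2x\sqrt m$ gives probability at least $e^{-6x^2}$. The term of index $\lceil x^2\rceil$ shows that $\exp_r(C_0x^2)\ge(C_0/2)^{x^2}$, which suffices.

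Let $x^2>r$. Choose support points $t\in[x\sqrt m,2x\sqrt m]$ and $z_*\in\{0,-1\}$, and put
$$a=\lceil\sqrt{m/r}\,\rceil,\qquad z_{ji}=z_*-2j-2ai\quad(0\le j<a,\ 0\le i\le2r).$$
These are distinct support points in $[-12\sqrt{rm},0]$. For fixed $j$ let $\Lambda_{ji}$ be the Lagrange polynomials of the nodes $z_{j0},\dots,z_{j,2r}$. Then
$$|\Lambda_{ji}(t)|\le\frac{(14x\sqrt m)^{2r}}{(2a)^{2r}\,i!\,(2r-i)!}\le\frac{(49ex^2)^r}{r!},\qquad aP_m\{z_{ji}\}\ge e^{-145r}.$$
The signed measure $\nu=\delta_t-a^{-1}\sum_{j,i}\Lambda_{ji}(t)\delta_{z_{ji}}$ annihilates polynomials of degree at most $2r$. Take $C_0=49e^{146}$ and $\tau=r!/(C_0x^2)^r$. Then $P_m+\tau\nu$ is a probability law with mass at least $\tau\ge1/\exp_r(C_0x^2)$ at $t$. Its symmetrization shares the first $2r+1$ moments of $P_m$.

Draw $S$ from this symmetrization, and choose the signs uniformly among those with sum $S$. The conditional mean of a product of $l$ distinct signs is a polynomial of degree $l$ in $S$. The product therefore has mean zero for $1\le l\le2r+1$. ∎

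**Inequality 2.1.** *Let $A_1,\dots,A_L$ be disjoint rectangles, let $r\ge1$, and let $x_j\ge1$ satisfy $288x_j^2\le n|A_j|$. Put $\Sigma=\sum_j1/\exp_r(C_0x_j^2)$. There is a $(2r+1)$-wise independent resampling on $\bigcup A_j$ for which*
$$P\big(|U_n\{B\}|\ge\tfrac13x_j|A_j|^{1/2}\text{ for a half }B\text{ of some }A_j\big)\ge\tfrac12(1-e^{-\Sigma/2}).$$

*Proof.* Halve $A_j$ along the first coordinate into $B_j^\pm$. If $N_j\ge n|A_j|/2$, use Lemma 2.2 in $A_j$ with $m=N_j$ and $x=x_j$. Otherwise use independent signs. Do this independently for different $j$, given $\mathscr G$. The event of Lemma 2.2 gives $|U_n\{B_j^+\}-U_n\{B_j^-\}|\ge x_j(|A_j|/2)^{1/2}$, which implies the stated event.

By Chebyshev's inequality, $P(N_j<n|A_j|/2)\le1/4$. So, by Markov's inequality, with probability at least $1/2$ the cells in which the lemma is used contribute at least $\Sigma/2$ to $\Sigma$. Conditional independence completes the proof. ∎

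Inequality 2.1 handles disjoint sets only. For overlapping sets we need a second construction. Call a random vector *$l$-Gaussian* if its mixed moments of order at most $l$ are those of a standard normal vector.

**Lemma 2.3.** *Let $l\ge2$ and $\kappa=1/(8l)$. Suppose that all $B_j^\pm$ have volume $v$, and that $\mu=nv$ satisfies $\mu\ge6l$ and $Le^{-\mu/4}\le1/8$. Let $\theta,u$ be jointly distributed random vectors in $\mathbf R^L$, where $\theta$ is $l$-Gaussian, $\max_j|\theta_j|\le\sqrt\mu$, and $u$ is a unit vector. There is an $l$-wise independent resampling for which*
$$P\Big(\Big|v^{-1/2}\sum_ju_jU_n\{B_j^+\}-\kappa\langle u,\theta\rangle\Big|>4\Big)\le\tfrac14.\tag{2.1}$$

*Proof.* For each $\beta\ge0$ there is an integer variable $Z$ with
$$0\le Z\le l\lceil\beta\rceil,\qquad E(1+z)^Z\equiv e^{\beta z}\pmod{z^{l+1}}.$$
Indeed, for $\beta>0$ take $\lceil\beta\rceil$ independent uniform permutations of $l$ objects, retain each fixed point with probability $\beta/\lceil\beta\rceil$, and count the retained points. The mean and variance of $Z$ equal $\beta$.

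Take $(\theta,u)$ independent of the $Y_i$. Let $\Omega_0$ be the event that all $N_j\ge\mu$. By Chernoff's bound, $P(\Omega_0^c)\le Le^{-\mu/4}\le1/8$. Off $\Omega_0$ use independent signs. On $\Omega_0$ draw conditionally independent variables $Z_j,Z_j'$ as above, with parameters $2\kappa^2\mu$ and $2\kappa\sqrt\mu\,|\theta_j|$. Then $2Z_j+Z_j'\le3l+\mu/2\le N_j$. Let the $j$th group of signs consist of $Z_j$ pairs $(+,-)$, of $Z_j'$ copies of $\operatorname{sgn}\theta_j$, and of independent signs for the rest, all in uniformly random order.

Given $\mathscr G$ and $\theta$, and modulo terms of total degree above $l$,
$$E\prod_j\prod_{i\text{ in group }j}(1+z_j\epsilon_i)
=\prod_jE(1-z_j^2)^{Z_j}\,E(1+z_j\operatorname{sgn}\theta_j)^{Z_j'}
\equiv\exp\sum_j\big(2\kappa\sqrt\mu\,\theta_jz_j-2\kappa^2\mu z_j^2\big),$$
where the $\epsilon_i$ are the new signs. Since $\theta$ is $l$-Gaussian, the average of this over $\theta$ is congruent to 1. By exchangeability within groups, every product of between 1 and $l$ distinct signs has mean zero given $\mathscr G$. So the resampling is $l$-wise independent.

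Let $S_j$ be the sum of the $j$th group. The difference in (2.1) equals
$$\frac1{2\sqrt\mu}\sum_ju_j(N_j-2\mu)+\frac1{2\sqrt\mu}\sum_ju_j(S_j-2\kappa\sqrt\mu\,\theta_j).$$
The first term has second moment at most $1/2$. On $\Omega_0$, given $\mathscr G,\theta,u$, the variables $S_j-2\kappa\sqrt\mu\,\theta_j$ are independent and centred, with variances at most $N_j+\mu$. The second moment of the difference on $\Omega_0$ is therefore at most $5/4$, and the probability in (2.1) is at most $5/64+1/8$. ∎

The first application shows that no weight survives under 3-wise independence.

**Lemma 2.4.** *For every $d$ and $q\in\mathscr Q^*$ there is an array with 3-wise independent rows and $U_n\to_dU$ that violates (1.5) for both $\Delta_n^{\rm quad}$ and $\Delta_n^{\rm rect}$.*

*Proof.* By Lemma 2.1(ii), using the sets $(0,t_1]\times(0,1]^{d-1}$, we may assume $d=1$. For large $n$ put
$$\eta=q((\log n)^{-2})+1/\log n,\qquad w=(\eta/\log n)^2,\qquad L=\lfloor n^{1/3}\rfloor,\qquad v=w/L.$$
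Then $\eta\to0$, $q(w)\le\eta$ and $w\ge(\log n)^{-4}$. Let $B_j^+=((j-1)v,jv]$ and $B_j^-=B_j^++w$.

Let $H$ be the $L\times L$ matrix with zero diagonal and entries $1/(\pi(i-j))$ elsewhere. By Hilbert's inequality its norm is at most 1. Take independently a uniform index $T\in\{1,\dots,L\}$, a random sign $\xi$, and a vector $\zeta$ of independent signs. Set
$$\theta_j=\xi\sqrt L\,H_{Tj}+\big((I-H^\top H)^{1/2}\zeta\big)_j,\qquad u_j=T^{-1/2}1_{\{j\le T\}}.$$
The vector $\theta$ is symmetric with covariance $I$, hence 3-Gaussian. Also $|\theta_j|\le2\sqrt L\le\sqrt{nv}$, so Lemma 2.3 applies.

The first part of $\theta$ contributes at least $\pi^{-1}\log T$ in absolute value to $\langle u,\theta\rangle$. The contribution of the second part has second moment at most 1. Thus for large $n$, with probability at least $1/5$,
$$w/2\le Tv\le w,\qquad |U_n(Tv)|\ge c\sqrt w\log n=c\eta\ge cq(Tv).$$
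This violates (1.5) in both cases. Finally, (1.6) gives $M((0,2w])=O_p(\eta)$ both before and after resampling. The two empirical processes therefore differ uniformly by $o_p(1)$, and $U_n\to_dU$. ∎

**Theorem 2.1.** *Let $d\in\mathbf N$ and $q\in\mathscr Q^*$. Then $\Delta_n^{\rm quad}\to_p0$ for every array in $\mathscr A(k)$ if and only if $\liminf k_n\ge4$, $q\in\mathscr Q_{d-1}$, and $T(d-1,1)$ holds.*

*Proof.* We use the partition of [7] into the cells $A_s=\prod_j(2^{-s_j-1},2^{-s_j}]$, $s\in\{0,1,\dots\}^d$. Call $i=\sum_js_j$ the level of $A_s$. A cell of level $i$ has volume $\sigma_i=2^{-i-d}$, and its points satisfy $\sigma_i<|t|\le2^{-i}$. The number of such cells lies between $w_i/(d-1)!$ and $w_i=(i+1)^{d-1}$.

($\Leftarrow$) Fix $\varepsilon>0$ and put $y_i=\varepsilon^22^{-d}h(\sigma_i)$ and $m_i=n2^{-i}$. Each cell of level $i$ lies in a quadrant of volume $2^{-i}$. Hence
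$$P(\omega_n(\delta)>\varepsilon)\le\sum_{i:\,\sigma_i<\delta}w_ip_i,\qquad p_i=\sup_{|R|=2^{-i}}P(M(R)^2\ge y_i|R|).\tag{2.2}$$
Since $q\in\mathscr Q_{d-1}$, the number $g=\inf\{y_i/w_i:\sigma_i<\delta\}$ tends to infinity as $\delta\downarrow0$. Take $\delta$ so small that $g\ge2^{d+1}$, and split the sum into three parts.

If $m_i\ge y_i$, apply (1.7) with $\rho=\min(r_n,\lfloor m_i\rfloor)$. With (1.4) this gives $p_i\le4/\exp_{r_n}(c_0y_i)$. Here $[\sigma_i/2,\sigma_i]\subset[1/n,\delta]$. By (1.2), these terms total at most $C$ times the integral in $T(d-1,1)$, with $\lambda=c_0\varepsilon^22^{-d-1}$.

If $1\le m_i<y_i$, take $\rho=2$. Then $w_ip_i\le Cw_i/y_i^2\le C/(gm_i)$, and these terms total at most $C/g$.

If $m_i<1$, put $a_i=w_im_i$. By (1.8), $w_ip_i\le\min(a_i,15/(g^2a_i))$. For small $\delta$ we have $a_{i+1}\le\frac34a_i$, so splitting at $a_i=1/g$ gives a total of at most $C/g$. This proves (1.5).

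($\Rightarrow$) Independent rows give $q\in\mathscr Q_{d-1}$, by [7]. Hence every array in $\mathscr A(k)$ satisfies (1.5). If $k_n\le3$ infinitely often, use the rows of Lemma 2.4 for those $n$ and independent rows otherwise. This contradicts (1.5), so $r_n\ge2$ eventually.

Suppose that the test fails. Then there are $\lambda,\eta>0$ and $\delta_n\to0$ such that, along a subsequence, the integral over $[1/n,\delta_n]$ is at least $\eta$. Put
$$I_n=\{i:1/(2n)\le2^{-i}\le\delta_n\},\qquad x_i^2=\lambda h(2^{-i})/(2C_0).$$
Applying (1.2) on the intervals $[2^{-i},2^{1-i}]$ gives
$$\sum_{i\in I_n}w_i/\exp_{r_n}(C_0x_i^2)\ge\eta.\tag{2.3}$$
Moreover $g_n=\min_{i\in I_n}x_i^2/w_i\to\infty$. Discard the indices with $288x_i^2>n\sigma_i$. Since $r_n\ge2$, each contributes at most $Cw_i/x_i^4\le C/(g_nn\sigma_i)$ to (2.3), and together they contribute $O(1/g_n)$.

Apply Inequality 2.1, with $r=r_n$, to all cells of the remaining levels. With probability bounded away from zero, a half $B$ of a cell of some level $i$ has $|U_n\{B\}|\ge c\sqrt\lambda\,q(2^{-i})$. Now $U_n\{B\}$ is an alternating sum of $2^d$ values $U_n(t)$ with $0<|t|\le2^{-i}$. Thus $\omega_n(\delta_n)\ge c\sqrt\lambda$ on this event.

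The resampling takes place inside $\{|t|\le\delta_n\}$, whose measure tends to zero, and $2r_n+1\ge k_n$. Use independent rows off the subsequence. By Lemma 2.1(i) the array has a version in $\mathscr A(k)$, and it violates (1.5). ∎

**Theorem 2.2.** *Let $d\in\mathbf N$, $q\in\mathscr Q^*$, and $\mathscr C=\mathscr R_0$ or $\mathscr R$. Then $\Delta_n^{\rm large}\to_p0$ for every array in $\mathscr A(k)$ if and only if $\liminf k_n\ge4$ and $T(0,1)$ holds.*

*Proof.* ($\Leftarrow$) Let $2^{-i-1}<1-|R|\le2^{-i}$. The complement of $R$ is a disjoint union of at most $2d$ rectangles, each inside one of the $2d$ slabs of width $2^{-i}$ along the faces of the cube. Since $U_n$ vanishes on the whole cube,
$$\frac{|U_n\{R\}|}{q(1-|R|)}\le\frac{2d\max M(\text{slab})}{q(2^{-i-1})}.$$
So $P(\omega_n(\delta)>\varepsilon)$ is at most $2d$ times a sum of the form (2.2), with $w_i=1$, $\sigma_i=2^{-i-1}$ and $y_i=\varepsilon^2h(\sigma_i)/(8d^2)$. As $T(0,1)$ implies $h(0+)=\infty$, the same three estimates prove (1.5).

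($\Rightarrow$) Take any one-dimensional array in $\mathscr A(k)$, reflect it by $x\mapsto1-x$, and append independent coordinates. By Lemma 2.1(ii) the result has a version in $\mathscr A(k)$. Restrict to the quadrants $(0,t_1]\times(0,1]^{d-1}$ and reflect back. We obtain a version of the original array for which $\Delta_n^{\rm quad}\to_p0$. Independent rows give $q\in\mathscr Q_0$, and then (1.5) holds for every one-dimensional array in $\mathscr A(k)$. Now apply Theorem 2.1 with $d=1$. ∎

**Corollary 2.1.** *Let $d\ge2$, and put $k_*=6$ if $d=2$ and $k_*=4$ if $d\ge3$. If $\liminf k_n\ge k_*$, then for each array in $\mathscr A(k)$ and each $q\in\mathscr Q^*$,*
$$\Delta_n^{\rm quad}\to_p0\quad\text{if and only if}\quad q\in\mathscr Q_{d-1}.$$
*If $\liminf k_n<k_*$, convergence fails for some $q\in\mathscr Q_{d-1}$ and some array in $\mathscr A(k)$.*

*Proof.* Let $q\in\mathscr Q_{d-1}$ and $r_n\ge r=k_*/2$. Near zero, the integrand of $T(d-1,1)$ is $O(\sigma^{-1}(\log1/\sigma)^{-(r-1)(d-1)})$. This is integrable, because $(r-1)(d-1)\ge2$. So Theorem 2.1 gives convergence.

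Conversely, suppose that convergence holds for one array. Let $K(\sigma)$ be the measure of $\{|t|\le\sigma\}$, so that $K(\sigma)\sim\sigma(\log1/\sigma)^{d-1}/(d-1)!$. Define $\beta_n$ by $nK(\beta_n)=1$. The number of $i$ with $|X_i|\le\beta_n$ has mean 1 and second moment at most 2. It is therefore positive with probability at least $1/2$. At such a point $U_n$ jumps by at least $n^{-1/2}$, while $U$ and $q$ are continuous, so $\Delta_n^{\rm quad}\ge1/(2\sqrt n\,q(\beta_n))$. Hence $nq^2(\beta_n)\to\infty$, and monotonicity of $q$ and $K$ gives $q\in\mathscr Q_{d-1}$.

The last assertion follows from Theorem 2.1 if $k_n\le3$ infinitely often. If $d=2$ and $k_n\le5$ infinitely often, take $h(\sigma)=\log(1/\sigma)(\log\log1/\sigma)^{1/2}$ near zero. This weight lies in $\mathscr Q_1$ and fails $T(1,1)$. ∎

**Corollary 2.2.** *Convergence $\Delta_n^{\rm large}\to_p0$ holds for all $q\in\mathscr Q_0$ and all arrays in $\mathscr A(k)$ if and only if $\liminf k_n/\log\log n>0$. The same is true of $\Delta_n^{\rm quad}$ when $d=1$.*

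*Proof.* We must decide when $T(0,1)$ holds throughout $\mathscr Q_0$.

($\Leftarrow$) Let $K\ge1$. Applying (1.4) separately for $y\le Kr$ and $y>Kr$ gives
$$1/\exp_r(y)\le2e^{-y/(2K)}+K^{-r}.\tag{2.4}$$
Choose $K$ with $K^{r_n}\ge(\log n)^2$ for large $n$. The first term is controlled by $q\in\mathscr Q_0$, and the second contributes at most $1/\log n$ to the integral.

($\Rightarrow$) Put $\ell(\sigma)=\log\log1/\sigma$ and $\ell_n=\ell(1/n)$, and suppose that $\liminf r_n/\ell_n=0$. Choose $n_j$ with $\ell_{n_j}\ge jr_{n_j}$ and $\ell_{n_{j+1}}\ge\ell_{n_j}+1$. Let $G$ be piecewise linear with $G(\ell_{n_j})=j$, and put
$$h(\sigma)=\ell(\sigma)G(\ell(\sigma))\quad\text{for small }\sigma.\tag{2.5}$$
Since $G\to\infty$ and $0\le G'\le1$, the function $\sigma h(\sigma)$ is increasing near zero. Continuing $q$ as a constant gives $q\in\mathscr Q_0$. For $n=n_j$ and small $\sigma\ge1/n$ we have $h(\sigma)\le\ell_n^2/r_n$. So, for fixed $\lambda\ge1$, (1.4) yields
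$$\exp_{r_n}(\lambda h(\sigma))\le(e\lambda\ell_n^2/r_n^2)^{r_n}=e^{o(\ell_n)}.\tag{2.6}$$
Along this subsequence the integral in $T(0,1)$ is at least $(\log n)^{1-o(1)}$, so the test fails. ∎

## 3. Weights and independence for rectangles

For independent observations the condition on the weight for small rectangles does not involve $d$. Under bounded independence it does. There are about $(\log1/\sigma)^{d-1}$ overlapping shapes of volume $\sigma$, and Lemma 2.3 lets a counterexample use all of them at once.

**Theorem 3.1.** *Let $d\in\mathbf N$, $\gamma>0$ and $q\in\mathscr Q^*$.*

(i) *If $\liminf k_n\ge4$ and $T(d-1,2)$ holds, then $\Delta_n^{\rm rect}\to_p0$ for every array in $\mathscr A(k)$.*

(ii) *Let $k_n$ be bounded and $r=\liminf r_n$. Then $\Delta_n^{\rm rect}\to_p0$ for every array in $\mathscr A(k)$ if and only if $r\ge2$ and*
$$\int_0^1\frac{\sigma^{r-2}(\log1/\sigma)^{d-1}}{q^{2r}(\sigma)}\,d\sigma<\infty.\tag{3.1}$$

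*Proof.* (i) Recall that the test implies $q\in\mathscr Q_1$. Let the sides of $R$ have lengths in $(2^{-s_j-1},2^{-s_j}]$, and put $i=\sum_js_j$. Then $R$ splits into at most $2^d$ rectangles, each inside a dyadic rectangle of volume $2^{-i}$. There are at most $2^iw_i$ dyadic rectangles of this volume. With the notation of (2.2), and with $2^{-d}\varepsilon$ in place of $\varepsilon$ in $y_i$,
$$P(\omega_n(\delta)>\varepsilon)\le\sum_{i:\ \sigma_i<\delta,\ m_i\ge\gamma\log n}2^iw_ip_i.$$
For small $\delta$ and large $n$, (1.7) gives
$$p_i\le2/\exp_{r_n}(c_0y_i)+2/\exp_{\lfloor m_i\rfloor}(c_0y_i).$$
As before, the first terms contribute at most a constant times the integral in $T(d-1,2)$.

For the second terms note that $i\le2\log n$, so $j=\lceil\gamma i/4\rceil\le\lfloor m_i\rfloor$. Since $y_i/i\to\infty$, for small $\delta$ we have
$$\exp_{\lfloor m_i\rfloor}(c_0y_i)\ge(c_0y_i/j)^j\ge4^i.$$
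These terms contribute a tail of the convergent series $2\sum_iw_i2^{-i}$. This proves (1.5).

(ii) ($\Leftarrow$) For large $n$ we have $\exp_{r_n}(y)\ge y^r/r!$, so (3.1) implies $T(d-1,2)$.

($\Rightarrow$) Independent rows give $q\in\mathscr Q_1$, by [7]. Hence (1.5) holds for every array in $\mathscr A(k)$, and $r\ge2$ by Lemma 2.4. Suppose that the integral (3.1) diverges.

We first need scalar variables with a distant atom. The Gauss–Hermite law with $2r+1$ nodes $z_i$ has positive weights and is $(2r+1)$-Gaussian. Let $\Lambda_i$ be the Lagrange polynomials of these nodes. For large $x$, add to this law the measure
$$c_rx^{-2r}\Big(\delta_x-\sum_i\Lambda_i(x)\delta_{z_i}\Big).$$
Since $\Lambda_i(x)=O(x^{2r})$, the result is a probability law if $c_r>0$ is small enough. Its symmetrization is the law of a finitely supported $(2r+1)$-Gaussian variable $\xi$ with
$$P(|\xi|=x)=c_rx^{-2r}.\tag{3.2}$$

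Fix a large integer $b$ and put $W=(0,2^{-b}]\times(0,1]^{d-1}$. For a dyadic rectangle $R\subset W$ put $x_R=h(|R|)^{1/2}$. These numbers are uniformly large when $b$ is large. The number of such rectangles of volume $2^{-i}$ is $2^{i-b}\binom{i-b+d-1}{d-1}$. So (1.2) and the divergence of (3.1) give $\sum_Rx_R^{-2r}=\infty$. Choose a finite family $\mathscr F$ of them with $c_r\sum_{R\in\mathscr F}x_R^{-2r}\ge1$.

Let $\varphi_R$ be the tensor Haar function of $R$, which equals $\pm1$ on the $2^d$ children of $R$ and vanishes elsewhere. Partition $W$ into congruent dyadic cubes $B_1^+,\dots,B_L^+$, of volume $v$, on which all $\varphi_R$ with $R\in\mathscr F$ are constant. Obtain $B_j^-$ by translating $B_j^+$ through $2^{-b}$ in the first coordinate. The vectors
$$u^R=\big((v/|R|)^{1/2}\varphi_R(B_j^+)\big)_{j\le L},\qquad R\in\mathscr F,$$
are orthonormal. Complete them to an orthonormal basis of $\mathbf R^L$. Let $\theta$ have independent coordinates in this basis: a variable $\xi_R$ as in (3.2), with $x=x_R$, along $u^R$, and Gauss–Hermite variables along the other vectors. Then $\theta$ is bounded and $(2r+1)$-Gaussian.

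With probability at least $1-1/e$ we have $|\xi_R|=x_R$ for some $R\in\mathscr F$. Let $u=u^R$ for the first such $R$, and let $u$ be any unit vector if there is none. For all large $n$, Lemma 2.3 applies with $l=2r+1$. Thus, with probability at least $1-1/e-1/4>1/3$, some $R\in\mathscr F$ satisfies
$$|R|^{-1/2}\Big|\int\varphi_R\,dU_n\Big|\ge\kappa x_R-4\ge\kappa x_R/2.$$
One of its children $S$ then has
$$|U_n\{S\}|\ge2^{-d-1}\kappa\,q(|R|)\ge2^{-d-1}\kappa\,q(|S|).$$
Since $\mathscr F$ is finite, $\gamma\log n/n\le|S|\le2^{-b}$ for large $n$.

Carry out this construction for each large $b$, at sufficiently large indices $n_b$ that increase with $b$ and satisfy $r_{n_b}=r$. Use independent rows elsewhere. Row $n_b$ is resampled on a set of measure $2^{1-b}$, so by Lemma 2.1(i) the array has a version in $\mathscr A(k)$. It violates (1.5). ∎

**Corollary 3.1.** *Let $d\in\mathbf N$ and $\gamma>0$. Then $\Delta_n^{\rm rect}\to_p0$ for all $q\in\mathscr Q_1$ and all arrays in $\mathscr A(k)$ if and only if $\liminf k_n/\log n>0$.*

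*Proof.* ($\Leftarrow$) Use (2.4) with $K^{r_n}\ge n^2$ for large $n$. In $T(d-1,2)$ the first term is integrable because $q\in\mathscr Q_1$, and the second contributes at most $(\log n)^{d-1}/n$. Apply Theorem 3.1(i).

($\Rightarrow$) Suppose that $\liminf r_n/\log n=0$. Increasing $k_n$ only shrinks $\mathscr A(k)$, so we may assume $r_n\ge2$. Construct $q$ by (2.5), now with $\ell(\sigma)=\log1/\sigma$. Then $q\in\mathscr Q_1$, and (2.6) holds along a subsequence.

For these $n$, apply Inequality 2.1 with $r=r_n$ to $\lfloor n^{1/4}\rfloor$ disjoint slabs of volume $n^{-1/2}$, with $x_j^2=h(n^{-1/2})\le(\log n)^2$. By (2.6), $\Sigma\ge n^{1/4-o(1)}$. So with probability at least $1/3$, a half $B$ of some slab has $|U_n\{B\}|\ge q(|B|)/3$. The slabs have total measure at most $n^{-1/4}$. With independent rows off the subsequence, Lemma 2.1(i) gives an array in $\mathscr A(k)$ that violates (1.5). ∎

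As an illustration, let $k_n$ be constant, equal to $2r$ or $2r+1$ with $r\ge2$. Call a weight admissible if convergence holds for every array in $\mathscr A(k)$. For quadrants, a weight equal to $\sigma^{1/2}(\log1/\sigma)^\beta$ near zero is admissible exactly when $\beta>\max((d-1)/2,\ d/(2r))$. For rectangles, a weight equal to $\sigma^{1/2-1/(2r)}(\log1/\sigma)^\beta$ near zero is admissible exactly when $\beta>d/(2r)$.

One case is not settled here. For rectangles, when $k_n$ is unbounded and $\liminf k_n/\log n=0$, Theorem 3.1(i) gives a sufficient condition on an individual weight, and we do not claim that it is necessary.
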